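\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\indent\emph{Proof:}}}{$\hfill\Box$\vspace{.1in}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Three Laws of Throughput Loss in\\ Wireless-Powered Networks with Finite Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless-powered relay that switches between harvesting and decoding is known to reach its infinite-storage throughput with a finite battery and a one-packet buffer, provided that its harvests are small. In this paper, we determine which networks have this property and how much the others lose. We consider networks with any number of data and energy buffers, finitely many actions with bounded random outcomes, and an observed irreducible finite-state Markov environment with a self-loop at each state. We assume that buffer contents can be adjusted locally, and that buffer sizes grow as integer powers of a common parameter. We prove that the throughput loss of the best policy obeys one of three laws. It is exactly zero, or exponentially small in the size of one particular buffer, or of the order of the reciprocal of a product of buffer sizes. Explicit finite criteria identify the law and the buffers that appear in it. In the exponential case, all buffers of smaller order than the decisive one can be cut to constant size. Products of any length occur, so that $d$ batteries of size $B$ can have loss $\Theta(B^{-d})$. Finally, we find the law of a single time-switching relay for every bounded harvest distribution, and that of a line of identical relays.
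\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
\IEEEPARstart{W}{ireless-powered} nodes store energy in batteries and packets in data buffers. With unlimited storage, the best throughput of a network of such nodes is given by a linear program that balances average inflows and outflows. Real batteries are small, and long data queues cause delay. A designer therefore needs to know how much throughput finite storage costs, and which buffers are worth enlarging.

Moradian, Ashtiani and Zhang \cite{maz} found a case in which it costs nothing. Their relay spends each slot in either the energy harvesting (EH) mode or the data decoding (DD) mode. They assume that one harvest never exceeds the energy of one transmission. A threshold policy then operates exactly at the boundary of stability, with one stored packet and a battery that holds two transmissions \cite[Proposition 2]{maz}. General methods of network control only approach the optimum as storage grows \cite{hn13,lms}. This leads to two questions. What makes finite storage free in some networks? When it is not free, how can the loss depend on the buffer sizes?

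We answer both questions for the model of Section~\ref{sec:model}. It has finitely many actions with bounded outcomes, an observed Markov environment with self-loops, and locally adjustable buffers whose sizes $B_1,\dots,B_d$ are polynomially related. No topology is imposed, and the linear program may be degenerate. The contributions are the following.
\begin{itemize}
\item We prove that, for large buffers, the optimal loss is
\[
0,\qquad e^{-\Theta(B_i)},\qquad\text{or}\qquad \Theta\Big(1\Big/\prod_{i\in\mathcal T}B_i\Big),
\]
for one buffer $i$ or one set of buffers $\mathcal T$ (Theorem~\ref{thm:main}). We give criteria that select the law and policies that attain it.
\item We give a necessary and sufficient condition for zero loss (Corollary~\ref{cor:zero}). In the exponential case, we show that the buffers smaller than the decisive one need only constant size. If these include the data buffers, the loss vanishes at bounded delay.
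\item We show that the small-harvest assumption of \cite{maz} is also necessary for zero loss when both links to the destination are unreliable. Without it, the relay has four other regimes, listed in Table~\ref{tab:relay}. Two or more identical relays in series over unreliable links have an inverse-linear loss. We also construct a wireless-powered network whose loss is of order $1/(B_1B_2\cdots B_d)$.
\end{itemize}

\subsection{Related works}
Lyapunov methods give a loss of $O(1/B)$ with storage $B$, in energy harvesting networks \cite{hn13} and in packet networks \cite{lms}. Logarithmic or polylogarithmic backlog suffices under additional structure \cite{neely06,hn11}. For closed assignment networks with complete resource pooling, the loss is exponentially small and its best exponent is known \cite{bkq}. For one link or one sensor, tradeoffs governed by the curvature of a cost or utility function are derived in \cite{bg,sk}. These works give sufficient conditions or treat particular families, and they do not determine the loss of an arbitrary given network. Our higher powers of $1/B$ do not come from curvature, since our action sets are finite. Storage regimes for the survival probability of an uncontrolled Markov system are studied in \cite{jav}.

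The closest work in method comes from program analysis. Extending \cite{zul}, Ajdar\'ow \cite{ajd} considers the time until a counter becomes negative in a strongly connected Markov decision process whose counters start at $n$. He shows that it is either $n^{k\pm\epsilon}$ for an integer $k$, or at least $2^{n^{1/2-\epsilon}}$. His proof removes transitions in layers, according to whether their noise lies in a vector space of directions that can be reset often enough. Our recursion \eqref{eq:rec} uses the same idea. We study a different quantity, the long-run reward under two-sided limits of unequal sizes. We obtain the polynomial law up to constant factors, and we also resolve the superpolynomial case.

Some of our tools are classical. Quadratic test functions are used for performance bounds in \cite{kk}, and Lemma~\ref{lem:drift} is a form of Hajek's drift bound \cite{hajek}. The condition in Corollary~\ref{cor:zero} is of Blackwell's type \cite{black}, and its sufficiency also follows from the perceptron cycling theorem \cite{bl}. We need a version that guarantees progress as well as boundedness, which we prove in the Appendix.

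Section~\ref{sec:model} describes the model and the criteria. Section~\ref{sec:lower} bounds the loss of every policy from below. Section~\ref{sec:upper} constructs matching policies and states the classification. Section~\ref{sec:app} applies it, and Section~\ref{sec:con} concludes.

\section{System Model}\label{sec:model}
\subsection{Network scenario}
Time is slotted. The network has $d$ buffers, each of which holds packets or energy units. Their contents form an integer vector $X$ in the box $\prod_i[0,B_i]$.

The environment, such as the known channel and harvesting conditions, is a Markov chain on a finite set $\mathcal S$ with transition matrix $P$. In each slot, the controller observes the state $s$ and selects an action $a$ from a finite set $\mathcal A(s)$. We take these sets to be disjoint and write $\mathcal A$ for their union. Action $a$ has mean reward $r_a$, for example the expected number of packets delivered. It changes $X$ by a random vector $\xi$ with mean $m_a$ and finite support $S_a\subset\mathbb Z^d$. We call the elements of $S_a$ the \emph{outcomes} of $a$. Given $a$, the vector $\xi$ is independent of the past and of the next state. The environment is not affected by the actions.

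An action is a complete plan for one slot. It may contain decisions that depend on what is observed during the slot. In particular, battery overflow is an action that discards part of the harvest. At each $X$ and $s$, a nonempty subset of $\mathcal A(s)$ is admissible, and all outcomes of admissible actions keep $X$ in the box. We make three assumptions, where $c_0$ does not depend on the buffer sizes.

\emph{(A1)} $P$ is irreducible, and $P(s,s)>0$ for all $s$. This includes i.i.d. environments. The stationary distribution is $\pi$.

\emph{(A2)} All of $\mathcal A(s)$ is admissible when $X$ is at distance at least $c_0$ from the boundary of the box. Moreover, consider any states $s,s'$ and any signed unit vector $v=\pm e_i$. Away from the boundary, some policy leads from $(X,s)$ to $(X+v,s')$ in finite expected time, while staying within distance $c_0$ of $X$. This policy may waste energy and time.

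\emph{(A3)} $B_i=\Theta(B^{\beta_i})$ as $B\to\infty$, for integers $1\le\beta_1\le\dots\le\beta_d$. Rational powers are covered by rescaling $B$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend neither on $B$ nor on the policy.

\subsection{Throughput and throughput loss}
The throughput of a policy is the upper limit of its expected average reward. Let $\lambda(B)$ be its supremum over all causal randomized policies and all initial conditions.

A \emph{flow} is a vector $x\in\R_+^{\mathcal A}$ with $\sum_{a\in\mathcal A(s)}x_a=\pi_s$ for every $s$. It is \emph{balanced} if $\sum_a x_am_a=0$. Since $X$ is bounded, every limit point of the expected action frequencies of a policy is a balanced flow. Thus $\lambda(B)$ is at most
\begin{equation}
\lambda^*=\max\Big\{\sum_a x_ar_a:\ x\text{ is a balanced flow}\Big\}.
\label{eq:lp}
\end{equation}
The \emph{throughput loss} is $\ell(B)=\lambda^*-\lambda(B)$. For $F\subseteq\mathcal A$, we write $F^c=\mathcal A\setminus F$ and $x(F)=\sum_{a\in F}x_a$.

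\subsection{The underlying sets of actions}
Let $F^*$ be the set of actions used by at least one maximizer of \eqref{eq:lp}. For $F\subseteq\mathcal A$, let $\core(F)$ be the set of actions used by at least one balanced flow supported on $F$. Define
\[
L(F)=\spn\{m_a-m_{a'}:\ a,a'\in F\cap\mathcal A(s),\ s\in\mathcal S\}.
\]
This is the space of directions in which the mean drift can be changed by choosing among the actions in $F$.

A nonempty set $F\subseteq F^*$ is \emph{closed} if $\core(F)=F$ and $S_a\subseteq L(F)$ for all $a\in F$. In words, $F$ can correct on average every fluctuation that it creates.

For $w\in\R^d$, an action is \emph{$w$-safe} if $w\cdot\xi\le0$ for all of its outcomes. It is \emph{$w$-decreasing} if it is $w$-safe and $w\cdot\xi<0$ for some outcome. A closed set $F$ is \emph{$j$-secure} if the following hold for every $w$ supported on the first $j$ coordinates:
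\begin{itemize}
\item every state has a $w$-safe action in $F$;
\item $F$ contains a $w$-decreasing action, unless $w\perp L(F)$.
\end{itemize}
Every closed set is $0$-secure. When a closed set exists, let $j^*$ be the largest $j\le d$ for which some set is $j$-secure. These conditions involve only finitely many sets and sign patterns.

When no closed set exists, we need a finer quantity. Put $E_i=\spn(e_{i+1},\dots,e_d)$, with $E_d=\{0\}$. Let $L_t=\R^d$ for $t<0$, and for $t=0,1,\dots$ define
\begin{equation}
\begin{aligned}
F_t&=\core\{a\in F^*: S_a\subseteq L_{t-\beta_i}+E_i,\ 1\le i\le d\},\\
L_t&=L(F_t).
\end{aligned}
\label{eq:rec}
\end{equation}
Then $F_0=F^*$, and by induction both sequences are nonincreasing. If $F_t$ were never empty, its final value would be closed, by the condition for $i=d$. Hence, when no closed set exists,
\[
\kappa=\min\{t:F_t=\emptyset\}
\]
is a positive integer. Each $F_t$ is found by linear programming.

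\section{Lower Bounds on the Loss}\label{sec:lower}
Through the next three lemmas, we show that if the actions outside a set are rare, then certain actions inside it are rare too. Repeating this step until no action is left bounds the loss. For a balanced flow $x$, let $\epsilon(x)=\lambda^*-\sum_ax_ar_a$.

\begin{lemma}\label{lem:lp}
For every balanced flow $x$ and every $F\subseteq\mathcal A$,
\begin{gather}
c\,x((F^*)^c)\le\epsilon(x)\le C\,x((F^*)^c),\label{eq:tight}\\
x(\core(F)^c)\le C\,x(F^c).\label{eq:core}
\end{gather}
\end{lemma}
\begin{proof}
The balanced flows form a polytope. Let $f$ and $g$ be nonnegative affine functions on it, such that $g=0$ implies $f=0$. Then $f\le Cg$ at the finitely many vertices, and hence everywhere. This gives \eqref{eq:core} and the first inequality in \eqref{eq:tight}.

For the second, we must show that a balanced flow $x$ supported on $F^*$ is optimal. By averaging maximizers, we obtain a maximizer $x^0$ with support $F^*$. For small $\delta>0$, the vector $x^0+\delta(x^0-x)$ is a balanced flow with reward $\lambda^*+\delta\epsilon(x)$. Thus $\epsilon(x)=0$.
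\end{proof}

For the rest of this section, fix a policy and an initial condition. Let $x$ be a limit point of the expected action frequencies at which the throughput is attained. The \emph{drift} of a function $W(X,s)$ is its conditional expected change in one slot. The state space is finite, so expected drifts average to zero over time. Therefore, if the drift of $W$ is at least $g_a$ whenever $a$ is used, then
\begin{equation}
\sum_a x_ag_a\le0 .
\label{eq:test}
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\core(F)=F$ and $a\in F$. If $S_a\not\subseteq L(F)+E_i$, then $x_a\le CB_i\,x(F^c)$.
\end{lemma}
\begin{proof}
Choose $w\perp L(F)+E_i$ with $w\cdot\xi\ne0$ for some $\xi\in S_a$. Since $w$ is supported on the first $i$ coordinates, $|w\cdot X|\le CB_i$.

Since $w\perp L(F)$, the number $w\cdot m_{a'}$ has a common value $f(s)$ for all $a'\in F\cap\mathcal A(s)$. The set $F$ supports a balanced flow, so $\sum_s\pi_sf(s)=0$. Hence the Poisson equation $h-Ph=f$ has a solution. The function $Y=w\cdot X+h(s)$ has zero drift under every action in $F$.

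It follows that $Y^2$ has nonnegative drift under these actions. Under $a\in\mathcal A(s)$, its drift is at least $P(s,s)\,\E(w\cdot\xi)^2>0$. Under actions outside $F$, its drift is at least $-CB_i$. Now apply \eqref{eq:test}.
\end{proof}

\begin{lemma}\label{lem:adverse}
Let $w$ be a fixed vector supported on the first $j$ coordinates, and let $a\in F\cap\mathcal A(s_1)$ not be $w$-safe. Suppose that (i) $F\cap\mathcal A(s_1)$ contains no $w$-safe action, or (ii) $F$ contains no $w$-decreasing action. Then $x_a\le e^{CB_j}x(F^c)$.
\end{lemma}
\begin{proof}
Choose $\gamma>0$ so large that $P(s_1,s_1)\,\E e^{\gamma w\cdot\xi}\ge2$ for every action that is not $w$-safe.

In case (i), take $W=e^{\gamma w\cdot X}\mathbf 1\{s=s_1\}$. In state $s_1$, every action in $F$ at least doubles $W$ in expectation. In other states $W=0$, so it cannot decrease. In case (ii), take $W=e^{\gamma w\cdot X}$. The $w$-safe actions in $F$ leave $W$ unchanged, and the other actions in $F$ at least double it in expectation.

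In both cases, the drift is nonnegative on $F$, at least $e^{-CB_j}$ under $a$, and at least $-e^{CB_j}$ outside $F$. Now apply \eqref{eq:test}.
\end{proof}

\begin{proposition}\label{pro:lower}
If no closed set exists, then $\ell(B)\ge cB^{-\kappa}$. If $j\ge1$ and no $j$-secure set exists, then $\ell(B)\ge e^{-CB_j}$.
\end{proposition}
\begin{proof}
For the first claim, we prove by induction that
\begin{equation}
x(F_t^c)\le CB^t\epsilon(x),\qquad 0\le t\le\kappa .
\label{eq:ind}
\end{equation}
For $t=0$, this is \eqref{eq:tight}. Let $t\ge1$, and let $a\in F^*$ violate the $i$th condition in \eqref{eq:rec}. Then $t'=t-\beta_i\ge0$. If $a\notin F_{t'}$, the induction hypothesis bounds $x_a$. Otherwise, Lemma~\ref{lem:noise} gives $x_a\le CB_i\,x(F_{t'}^c)\le CB^t\epsilon(x)$. Summing over these actions and those outside $F^*$, and applying \eqref{eq:core}, gives \eqref{eq:ind}. At $t=\kappa$, the left side of \eqref{eq:ind} equals one.

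For the second claim, start with $F=F^*$. We shrink $F$ while maintaining $x(F^c)\le e^{CB_j}\epsilon(x)$. A nonempty $F\subseteq F^*$ is not $j$-secure, so one of three cases occurs.

If $\core(F)\ne F$, replace $F$ by its core and use \eqref{eq:core}. If $\core(F)=F$ but $F$ is not closed, remove an action by Lemma~\ref{lem:noise} with $i=d$, noting that $B_d\le e^{CB_j}$.

If $F$ is closed, some $w$ violates the definition of $j$-security. When a state has no $w$-safe action in $F$, any action of $F$ in that state can be removed by Lemma~\ref{lem:adverse}(i). Otherwise, $w\not\perp L(F)$ and $F$ has no $w$-decreasing action. Then some action in $F$ has an outcome with $w\cdot\xi\ne0$. This action cannot be $w$-safe, and Lemma~\ref{lem:adverse}(ii) removes it.

These choices depend neither on the policy nor on $B$. After at most $|\mathcal A|$ steps $F$ is empty, and $1\le e^{CB_j}\epsilon(x)$.
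\end{proof}

\section{Order-Optimal Dynamic Policies}\label{sec:upper}
By \eqref{eq:tight}, it suffices to construct policies that seldom use actions outside $F^*$. Let $z$ be the displacement of $X$ from a lattice point nearest to the center of the box. Our policies start from $z=0$ and a fixed state $s_0$, and operate in epochs of at least one slot. A \emph{reset} returns to $(z,s)=(0,s_0)$ by applying (A2) along a shortest lattice path, or along a step and its reverse if $z=0$. It takes $O(1+|z|)$ expected slots. Throughout this section, $B$ is large.

\begin{lemma}\label{lem:steer}
Let $\core(F)=F\ne\emptyset$. There is $\delta>0$ such that each $u\in L(F)$ with $|u|\le\delta$ has a stationary randomized rule $\mathcal R(F,u)$, using only actions in $F$, with the following properties in the absence of boundaries.

(i) The mean displacement between two successive visits to $s_0$ is $u/\pi_{s_0}$.

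(ii) For each $\eta>0$, the probability that $\max_{n\le H}|z_n-z_0-nu|>\eta H$ tends to zero as $H\to\infty$, uniformly in $u$ and in the initial state.
\end{lemma}
\begin{proof}
Take a balanced flow with support exactly $F$. By moving small amounts of mass between actions of the same state, we obtain a flow $x$ on $F$ with $\sum_ax_am_a=u$. The rule selects $a$ in state $s$ with probability $x_a/\pi_s$.

A cycle from $s_0$ visits $s$ on average $\pi_s/\pi_{s_0}$ times, which gives (i). By the Poisson equation, $z_n-nu+h_u(s_n)$ is a martingale for some uniformly bounded $h_u$. Its increments are bounded, so Doob's inequality gives (ii).
\end{proof}

\begin{lemma}\label{lem:drift}
Let $Y_0=0$ and $Y_{n+1}\in\{Y_n+\zeta_n,0\}$ in a Euclidean space. Suppose that, conditionally on the past, $\Pr\{|\zeta_n|>y\}\le Ce^{-cy}$ for all $y$, and $Y_n\cdot\E\zeta_n\le-c|Y_n|$ whenever $|Y_n|>R$. If $R$ is large, then
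\[
\Pr\{|Y_n+\zeta_n|>2R\}\le C'e^{-c'R}\quad\text{for all }n,
\]
where $c',C'>0$ depend only on $c$ and $C$.
\end{lemma}
\begin{proof}
Let $\Delta=|Y_n+\zeta_n|-|Y_n|$. Then $|\Delta|\le|\zeta_n|$, and for $Y_n\neq0$,
\[
\Delta\le(Y_n\cdot\zeta_n+|\zeta_n|^2/2)/|Y_n| .
\]
Thus $\Delta$ has conditional mean at most $-c/2$ when $|Y_n|>R$. For a small fixed $\gamma>0$, a second-order expansion gives
\[
\E e^{\gamma|Y_n+\zeta_n|}\le(1-c\gamma/4)\,\E e^{\gamma|Y_n|}+C''e^{\gamma R}.
\]
Since $|Y_{n+1}|\le|Y_n+\zeta_n|$, induction bounds the left side by $C'e^{\gamma R}$. Markov's inequality completes the proof.
\end{proof}

When we apply this lemma, $\zeta_n$ is the displacement that epoch $n$ would produce if it ran to completion without boundaries. An aborted epoch is always followed by a reset.

\subsection{Policies for the product law}
Correcting one direction may disturb a second, whose correction disturbs a third, and so on. Each buffer along such a chain divides the rate of corrections by its size. Only the last correction costs throughput.

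\begin{proposition}\label{pro:poly}
If no closed set exists, then $\ell(B)\le CB^{-\kappa}$. Moreover, $\kappa=\sum_{i\in\mathcal T}\beta_i$ for some $\mathcal T\subseteq\{1,\dots,d\}$.
\end{proposition}
\begin{proof}
\emph{Coordinates.} For each $i$, let $t_i$ be the largest $t\in\{-1,\dots,\kappa-1\}$ such that $L_t$ contains a vector whose first nonzero entry is the $i$th. Let $v_i\in L_{t_i}$ be such a vector. The $v_i$ form a triangular basis, so $E_i=\spn(v_{i+1},\dots,v_d)$. The dimension of a subspace equals the number of its distinct leading positions. Hence
\[
L_t=\spn\{v_i:t_i\ge t\},\qquad -1\le t\le\kappa-1 .
\]
Write $z=\sum_iy_iv_i$. The coordinate $y_i$ vanishes on $E_i$, and on $L_t$ for $t>t_i$. It follows from \eqref{eq:rec} that
\begin{equation}
\text{actions in $F_t$ can change $y_i$ only if } t\le t_i+\beta_i .
\label{eq:move}
\end{equation}

\emph{The policy.} Fix small constants $\delta,\eta>0$, and set $t_0=\kappa-1$. Every epoch starts in state $s_0$ and has a type in $\{0,\dots,d\}$. The type is drawn uniformly from $\{i:|y_i|>\eta B_i\}$, and is $0$ if this set is empty. Put $u_0=0$ and $u_i=-\delta\,\mathrm{sgn}(y_i)v_i$.

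If $t_i\ge0$, an epoch of type $i$ runs $\mathcal R(F_{t_i},\pi_{s_0}u_i)$ until the next visit to $s_0$. If $t_i=-1$, it draws a signed unit vector with mean $u_i$ and makes that move by (A2), ending in $s_0$. In both cases, the mean displacement is $u_i$. The largest displacement during the epoch has an exponential tail.

We abort the epoch and reset if this displacement exceeds $\eta B_1$. We also reset if the epoch ends with some $|y_i|>2\eta B_i$. By triangularity, the $l$th entry of $z$ depends only on $y_1,\dots,y_l$. Its absolute value is therefore always at most $C\eta B_l+C$. For small $\eta$, all actions used are admissible.

\emph{Resets.} When $|y_i|>\eta B_i$, type $i$ is drawn with probability at least $1/d$, and the other types have zero mean effect on $y_i$. Lemma~\ref{lem:drift} thus applies to each $y_i$. Hence each epoch causes a reset with probability at most $Ce^{-cB_1}$.

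\emph{Frequencies of the types.} Let $p_i$ be the expected fraction of type $i$ among the first $H$ epochs. An epoch of type $i\ge1$ contributes at most $-2\delta\eta B_i+C$ to the expected change of $y_i^2$. An epoch of another type $l$ contributes at most $C$. By \eqref{eq:move}, it contributes nothing if $t_l>t_i+\beta_i$. Resets do not increase $y_i^2$. Since $y_i^2$ starts at zero and is nonnegative,
\begin{equation}
p_i\le\frac{C}{B_i}\max\{p_l:\ 0\le l\le d,\ t_l\le t_i+\beta_i\}.
\label{eq:chain}
\end{equation}

Suppose that $t_i=-1$ and $p_i>0$. Pass from $i$ to a maximizing index in \eqref{eq:chain}, and repeat. Since $C/B_l<1$ for all $l$, the frequencies strictly increase. The path therefore visits distinct indices and ends at $0$. Let $\mathcal T$ be its set of nonzero indices. Multiplying the bounds on the frequencies, and adding those on the $t_l$, gives
\[
p_i\le\frac{C}{\prod_{l\in\mathcal T}B_l},\qquad
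\sum_{l\in\mathcal T}\beta_l\ge t_0-t_i=\kappa .
\]

Actions outside $F^*$ occur only in resets and in epochs with $t_i=-1$, and the latter have bounded mean length. The first $H$ slots lie within the first $H$ epochs and their resets. By \eqref{eq:tight},
\[
\ell(B)\le CB^{-\kappa}+CB_de^{-cB_1}\le CB^{-\kappa}.
\]
If no subset had $\sum_{l\in\mathcal T}\beta_l=\kappa$, the same argument would give $\ell(B)\le CB^{-\kappa-1}$. This would contradict Proposition~\ref{pro:lower}.
\end{proof}

\subsection{Policies for the exponential and zero laws}
Here the first $j$ buffers must stay bounded with certainty, while the others are controlled on average. Let $\bar z$ denote the first $j$ entries of $z$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:guard}
Suppose that every state has a $w$-safe action in $F$, for every $w$ supported on the first $j$ coordinates. Let $U=\spn\{\bar\xi:\xi\in S_a,\ a\in F\}$. There are a norm $V$ on $U$, a constant $V_0$, and a \emph{guard rule} that uses actions in $F$ in blocks of $|\mathcal S|$ slots, with the following properties for $\bar z\in U$.

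(i) In a block that starts with $V(\bar z)>V_0$, the value $V(\bar z)$ never exceeds its initial value.

(ii) Let $F$ be $j$-secure, let $v\ge V_0$, and suppose that initially $V(\bar z)\le v+k$ for an integer $k\ge0$. Apply the rule until $V(\bar z)\le v$ at a block boundary. The time needed is stochastically dominated by $C$ times a sum of $k$ independent geometric variables with a fixed parameter.
\end{lemma}

\begin{proposition}\label{pro:exp}
Let a $j$-secure set exist. If $j<d$, then $\ell(B)\le e^{-cB_{j+1}}$. If $j=d$, then $\ell(B)=0$. In both cases, this is attained by a policy that confines buffers $1,\dots,j$ to ranges independent of $B$.
\end{proposition}
\begin{proof}
Let $F$ be $j$-secure and $L=L(F)$. Since $F$ is closed, its outcomes span $L$. Thus $z$ stays in $L$ while only $F$ is used. Write $z=z'+z''$, where $z'$ is the orthogonal projection of $z$ onto $\{y\in L:\bar y=0\}$. The map $z''\mapsto\bar z$ is injective, so for some $C_1\ge1$,
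\[
|z''|\le C_1V(\bar z),\qquad V(\bar z)\le C_1|z|\qquad(z\in L).
\]
Take $\delta$ from Lemma~\ref{lem:steer}. Put $\eta=\delta/(2C_1)$ and $\eta'=\min(\eta/C_1,\delta/4)$. Let $H\ge V_0/\eta$ be an integer, to be fixed independently of $B$.

Every epoch starts with $V(\bar z)\le\eta H$. It runs $\mathcal R(F,u)$ for $H$ slots, with
\[
u=-\frac{z''}{H}-\frac{\delta}{2}\,\frac{z'}{|z'|},
\]
where the last term is omitted if $z'=0$. Note that $|u|\le\delta$. The epoch \emph{fails} if, after some slot $n\le H$, the path is farther than $\eta'H$ from $z+nu$. In that case, we switch at once to the guard rule and end the epoch when $V(\bar z)\le\eta H$ at a block boundary.

An epoch that does not fail has $V(\bar z)\le2\eta H$ throughout, and ends with $V(\bar z)\le\eta H$. By Lemma~\ref{lem:guard}(i), a failed epoch has $V(\bar z)\le2\eta H+C$ throughout. Therefore, $z''$ is surely bounded.

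Now consider the displacement of $z'$ along its initial direction $z'/|z'|$. Without failure, it is at most $-\delta H/2+\eta'H\le-\delta H/4$. Given failure, its mean is at most $CH$ by Lemma~\ref{lem:guard}(ii), with $C$ independent of $H$. By Lemma~\ref{lem:steer}(ii), failure has probability tending to zero as $H\to\infty$. We fix $H$ so large that the mean displacement is at most $-\delta H/8$. For this $H$, epoch lengths have uniformly exponential tails.

If $j=d$, then $z'=0$, and so $z$ is bounded. The policy fits in the box and never uses an action outside $F^*$. Thus $\ell(B)=0$.

If $j<d$, let $R$ be a small constant multiple of $B_{j+1}$. We abort and reset if $z'$ moves by more than $R$ within an epoch. We also reset if an epoch ends with $|z'|>2R$. Then $|z|\le3R+C$ and $|\bar z|\le C$ at all times, so all actions used are admissible. By Lemma~\ref{lem:drift}, an epoch causes a reset with probability at most $Ce^{-cR}$. Only resets use actions outside $F^*$, and each takes $O(R)$ expected slots. Hence $\ell(B)\le CRe^{-cR}$.
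\end{proof}

\subsection{The classification}
Propositions \ref{pro:lower}--\ref{pro:exp} together give the main result. For the lower bound in (b), apply Proposition~\ref{pro:lower} with $j=j^*+1$.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), exactly one of the following holds as $B\to\infty$.

(a) No closed set exists. Then, for some nonempty set $\mathcal T$ of buffers,
\[
\ell(B)=\Theta(B^{-\kappa})=\Theta\Big(1\Big/\prod_{i\in\mathcal T}B_i\Big).
\]

(b) A closed set exists and $j^*<d$. Then
\[
\ell(B)=\exp(-\Theta(B_{j^*+1})).
\]

(c) A closed set exists and $j^*=d$. Then $\ell(B)=0$ for all large $B$.

In (b) and (c), the law is attained with buffers $1,\dots,j^*$ confined to ranges independent of $B$.
\end{theorem}

The test for zero loss can be stated directly in terms of $F^*$.

\begin{corollary}\label{cor:zero}
Under (A1) and (A2), some finite buffer sizes give throughput $\lambda^*$ if and only if, for every $w\in\R^d$, every state has a $w$-safe action in $F^*$. In that case, all sufficiently large sizes do.
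\end{corollary}
\begin{proof}
If the condition holds, apply Lemma~\ref{lem:guard}(i) with $F=F^*$ and $j=d$. Use the guard rule in blocks that start with $V(z)>V_0$, and any actions in $F^*$ in the other blocks. Then $z$ is bounded, and the loss is zero by \eqref{eq:tight}.

If the condition fails in state $s$, Lemma~\ref{lem:adverse}(i) applies to every action in $F^*\cap\mathcal A(s)$. In any fixed box, it gives $\pi_s\le C_2\,x((F^*)^c)$ with a finite $C_2$ that does not depend on the policy. By \eqref{eq:tight}, the loss is positive.
\end{proof}

\begin{remark}
If all buffers have the same size, the size needed for a loss of at most $\epsilon$ is $O(1)$, $\Theta(\log(1/\epsilon))$, or $\Theta(\epsilon^{-1/\kappa})$ with $\kappa\in\{1,\dots,d\}$. The criteria involve $P$ only through $\pi$. Thus, within (A1)--(A3), time correlation in the environment affects the constants but not the law.
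\end{remark}

\section{Applications to Wireless-Powered Networks}\label{sec:app}
The networks in this section have a single environment state. Harvests are integers, at most $b_{\max}$. A node may stay silent, and may discard up to $b_{\max}+1$ energy units per slot after seeing its harvest.

Assumption (A2) holds in each network. A node changes its battery by one unit by keeping or discarding the right amount, while the other nodes discard their harvests. A packet is moved over a link by repeated attempts, with the battery restored after each attempt. Moving a packet from the source to a relay, or from a relay to the destination, then changes one data buffer by one unit.

\subsection{A single time-switching relay}
Consider the network of \cite{maz}, with a battery of size $N$ and a data buffer of size $M$. A backlogged source reaches the destination directly with probability $p_S\in(0,1)$ in each slot. In the DD mode, the relay stores the source packet if the direct link fails. In the EH mode, it harvests an i.i.d. amount $\Gamma$ with mean $\mu>0$, smallest value $b_{\min}$ and largest value $b_{\max}$. In either mode, it may then spend $K\ge1$ units on a transmission, which succeeds with probability $p_R\in(0,1)$. Unlike \cite{maz}, we allow $b_{\max}>K$, and transmission is optional. Let
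\[
\rho=\frac{p_R}{1-p_S}+\frac K\mu .
\]

\begin{table}[!t]
\centering
\caption{Loss of One Relay with Battery $N$ and Data Buffer $M$}
\label{tab:relay}
\begin{tabular}{|c|c|}\hline
Condition & Throughput loss\\ \hline
$b_{\max}\le K$ & $0$\\ \hline
$b_{\max}>K$, $\rho>1$ & $\exp(-\Theta(\max(M,N)))$\\ \hline
$\rho=1$ & $\Theta(1/\max(M,N))$\\ \hline
$\rho<1$, $b_{\min}<K$ & $\exp(-\Theta(\min(M,N)))$\\ \hline
$\rho<1$, $b_{\min}\ge K$ & $\exp(-\Theta(M))$\\ \hline
\end{tabular}
\end{table}

\begin{proposition}
If $M$ and $N$ grow as in (A3), the loss of the relay is given by Table~\ref{tab:relay}.
\end{proposition}
\begin{proof}
We write vectors as (data, energy). Let $\alpha$ be the frequency of the DD mode, $f$ that of transmissions, and $\omega$ the rate of discarded energy. Balance means
\[
\alpha(1-p_S)=p_Rf,\qquad(1-\alpha)\mu=Kf+\omega .
\]
Hence $\rho f=1-\omega/\mu$. The throughput $p_S+p_Rf$ is maximized at $f=\min(1,1/\rho)$.

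\emph{Case $\rho>1$.} This includes $b_{\max}\le K$. A balanced flow is optimal if and only if $\omega=0$. Consider the four actions that fix a mode, either transmit or stay silent, and discard nothing. They carry a balanced flow with positive weights. Their mean differences include $(1-p_S,-\mu)$ and $(p_R,K)$, which span $\R^2$. Thus zero is interior to the convex hull of their means. It follows that $F^*$ consists of all actions that never discard, and that $F^*$ is closed.

Let $b_{\max}\le K$ and $w=(w_d,w_e)$. Silent DD is $w$-safe if $w_d\le0$, and silent EH is $w$-safe if $w_e\le0$. Otherwise, EH with transmission is $w$-safe. Corollary~\ref{cor:zero} recovers the zero loss found in \cite{maz}.

Let $b_{\max}>K$ and $w=(K+1,1)$. No action in $F^*$ is $w$-safe, because a packet or a harvest of $b_{\max}$ may arrive in a slot with no successful relay transmission. Thus $j^*<2$. On the other hand, for $w=(1,0)$, $(-1,0)$, $(0,1)$ and $(0,-1)$, the following actions are respectively $w$-decreasing: EH with transmission, silent DD, DD with transmission, and silent EH. Hence $j^*=1$, whichever buffer is smaller.

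\emph{Case $\rho=1$.} Now $F^*$ consists of the two actions that always transmit and never discard. The space $L_0$ is the line spanned by $(1-p_S,-\mu)$. Together with either axis it spans $\R^2$, so $F_t=F^*$ for $t<\beta_2$. Each of the two actions has outcomes that differ by $(1,0)\notin L_0$. Hence $F_{\beta_2}=\emptyset$ and $\kappa=\beta_2$.

\emph{Case $\rho<1$.} Every action in $F^*$ always transmits, and $0<\omega<b_{\max}$. So $F^*$ includes both modes, each combined with discarding $0$ or $b_{\max}$ units. Thus $L(F^*)=\R^2$, and $F^*$ is closed.

Every action in $F^*$ can shorten the data queue, so none is $(-1,0)$-safe. If $b_{\min}<K$, none is $(0,-1)$-safe either, and $j^*=0$. If $b_{\min}\ge K$, then EH with transmission and no discarding is $(0,-1)$-decreasing, since $\mu>K$. Also, DD with transmission is $(0,1)$-decreasing. Thus $j^*=1$ if the battery is buffer $1$, and $j^*=0$ otherwise. In both cases, buffer $j^*+1$ is the data buffer.
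\end{proof}

In the second row of Table~\ref{tab:relay}, Proposition~\ref{pro:exp} gives a loss of $e^{-\Theta(N)}$ with a data buffer of constant size. By Little's law, the mean delay then stays bounded as $N\to\infty$.

\subsection{A line of time-switching relays}
Let $n\ge2$ relays connect a backlogged source, node $0$, to the destination, node $n+1$. The links are orthogonal, and each succeeds independently with probability $p\in(0,1)$. At the start of each slot, the controller selects the transmitting nodes. Relay $i$ is in the DD mode if node $i-1$ transmits, and otherwise harvests an independent copy of $\Gamma$. A relay transmission costs $K$ units. Every relay has a battery of size $N$ and a data buffer of size $M$.

\begin{proposition}
If $M$ and $N$ grow as in (A3), the loss of the line is $\Theta(1/\max(M,N))$. This holds even if $b_{\max}\le K$.
\end{proposition}
\begin{proof}
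In a balanced flow, all nodes transmit with one frequency $f\le\mu/(\mu+K)$. Equality holds if and only if nothing is discarded. Independent transmissions attain it, so $F^*$ consists of all actions that never discard. The space $L_0$ consists of the vectors with data and energy entries
\[
q_{d,i}=p(\theta_{i-1}-\theta_i),\qquad q_{e,i}=-\mu\theta_{i-1}-K\theta_i,
\]
where $\theta\in\R^{n+1}$. Its projections onto the data coordinates and onto the energy coordinates are both surjective. Hence $F_t=F^*$ for $t<\beta_d$.

On $L_0$, we have $p(q_{e,1}-q_{e,2})+\mu q_{d,1}+Kq_{d,2}=0$. An action in which the source transmits has two outcomes that differ only in $q_{d,1}$, so they cannot both lie in $L_0$. All such actions are removed at $t=\beta_d$. The remaining actions in $F^*$ carry no balanced flow, so $\kappa=\beta_d$.
\end{proof}

\subsection{Products of any length}
Consider $d$ backlogged sensors with batteries $B_1,\dots,B_d$ as in (A3). In each slot, each sensor harvests and may then deliver one packet at the cost of one energy unit. A power beacon selects one of $d$ beams. Under beam $j$, sensor $j$ harvests $0$ or $2$ units with equal probabilities. Sensor $j+1$, if it exists, harvests $2$ units. Every other sensor harvests one unit.

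\begin{proposition}
The loss of this network is $\Theta(1/(B_1B_2\cdots B_d))$.
\end{proposition}
\begin{proof}
Let $G_j$ be the set of actions in which all sensors always transmit, the beam index is at least $j$, and sensors $1,\dots,j$ never discard. The means of these actions lie in $E_j$. They include $0$ and, for each $i>j$, both $e_i$ (from beam $i-1$) and $-e_i$ (from beam $d$ with a discard). Thus $\core(G_j)=G_j$ and $L(G_j)=E_j$. In particular, $\lambda^*=d$. Sensor $1$ has mean harvest one under every beam, so $F^*=G_1$.

Put $T_j=\beta_1+\dots+\beta_j$ and $T_0=0$. We show by induction on $t$ that $F_t=G_j$ for $T_{j-1}\le t<T_j$. The earlier spaces $L_{t'}$ are coordinate subspaces. Therefore, \eqref{eq:rec} allows an action to change battery $i$ exactly when $e_i\in L_{t-\beta_i}$, that is, when $t<T_i$.

For $T_{j-1}\le t<T_j$, the retained actions are thus those in $G_1$ that never change batteries $1,\dots,j-1$. Since beam $i$ can lower battery $i$, these actions have beam index at least $j$. They also discard nothing at sensors $1,\dots,j-1$. Balance then forbids discarding at sensor $j$, so their core is $G_j$. At $t=T_d$, no action is retained. Hence $\kappa=T_d$.
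\end{proof}

\section{Conclusion}\label{sec:con}
We have classified the throughput loss due to finite storage in networks that satisfy (A1)--(A3). It is zero, exponentially small in one buffer size, or of the order of the reciprocal of a product of buffer sizes. The law is decided by the means and the supports of the outcomes of the actions used by the linear program, together with the stationary distribution of the environment. The classification explains the lossless relay of \cite{maz}, and shows that larger harvests or a second identical relay in series destroy that property. We have not determined the constants in these laws, and our policies use the statistics of the network. Environments that are hidden, controlled, or without self-loops remain to be studied.

\appendices
\section{Proof of Lemma \ref{lem:guard}}
If $U=\{0\}$, there is nothing to prove. Otherwise, let $\Xi$ be the set of projected outcomes $\bar\xi$ of actions in $F$. Let $V$ be the norm on $U$ whose unit ball is the polytope
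\[
Z=\Big\{\sum_{\xi\in\Xi}c_\xi\xi:\ |c_\xi|\le1\Big\}.
\]
Then $V(y)=\max_{u\in\mathcal U}u\cdot y$, where $\mathcal U\subset U$ is the finite set of outer facet normals of $Z$, scaled so that $\sum_{\xi\in\Xi}|u\cdot\xi|=1$. Let $\nu=|\mathcal U|$, and let $\sigma\in(0,1]$ be the smallest nonzero value of $|u\cdot\xi|$ over $u\in\mathcal U$ and $\xi\in\Xi$.

\emph{Nearly maximal normals agree in sign.} Write $y=V(y)\sum_\xi c_\xi\xi$ with $|c_\xi|\le1$. The deficit of $u$ at $y$ is
\[
V(y)-u\cdot y=V(y)\sum_{\xi\in\Xi}\big(|u\cdot\xi|-c_\xi\,u\cdot\xi\big),
\]
and every term of this sum is nonnegative. Suppose that $u\cdot\xi>0>u'\cdot\xi$ for some $\xi\in\Xi$. Then the deficits of $u$ and $u'$ add up to at least
\[
V(y)\big((1-c_\xi)\sigma+(1+c_\xi)\sigma\big)=2\sigma V(y).
\]
Hence two normals with deficits below $\sigma V(y)$ never have opposite signs on an element of $\Xi$.

\emph{The guard rule.} Since $|u\cdot\xi|\le1$, each $u\cdot\bar z$ changes by at most $|\mathcal S|$ in a block. Choose $G\ge|\mathcal S|$ such that
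\begin{equation}
\nu e^{|\mathcal S|-G}\le(1-e^{-\sigma})/2,
\label{eq:gap}
\end{equation}
and put $V_0=\nu G/\sigma$.

Let a block start at $\bar z=y$ with $V(y)>V_0$. Sort the values $u\cdot y$ in decreasing order. Let $\mathcal U'$ be the set of normals before the first gap larger than $G$, or all of $\mathcal U$ if there is no such gap. Their deficits are less than $\nu G<\sigma V(y)$. Let $w=\sum_{u\in\mathcal U'}u$, extended by zeros to $\R^d$. By the agreement of signs, $w\cdot\xi\le0$ implies $u\cdot\xi\le0$ for all $u\in\mathcal U'$. If $w\cdot\xi<0$, then in addition $u\cdot\xi\le-\sigma$ for some $u\in\mathcal U'$.

Throughout the block, the rule uses $w$-safe actions in $F$. It selects a $w$-decreasing one in every state that has one.

\emph{Proof of (i).} Let $m=\min_{u\in\mathcal U'}u\cdot y$. The values $u\cdot\bar z$ with $u\in\mathcal U'$ do not increase. The other values stay below $m-G+|\mathcal S|\le m$.

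\emph{Proof of (ii).} Every $u\in\mathcal U'$ has $u\cdot y>(1-\sigma)V(y)\ge0$, so $w\cdot y>0$. Since $F$ is closed, $U$ is the projection of $L(F)$, and hence $w\not\perp L(F)$. Thus some state has a $w$-decreasing action in $F$.

Call the block \emph{successful} if it lowers $u\cdot\bar z$ by at least $\sigma$ for some $u\in\mathcal U'$. By irreducibility, the block visits a state with a $w$-decreasing action with probability bounded away from zero. It is therefore successful with conditional probability at least some $c>0$.

Consider $\Phi(y)=\sum_{u\in\mathcal U}e^{u\cdot y}$, which lies between $e^{V(y)}$ and $\nu e^{V(y)}$. By \eqref{eq:gap}, a successful block changes $\Phi$ by at most
\[
-e^m(1-e^{-\sigma})+\nu e^{m-G+|\mathcal S|}\le-e^m(1-e^{-\sigma})/2 .
\]
Since $\Phi(y)\le\nu e^{m+\nu G}$, such a block multiplies $\Phi$ by at most a fixed factor smaller than one. Hence, for a constant $k_0$, any $k_0$ consecutive successful blocks lower $V$ by at least one.

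Each group of $k_0$ blocks therefore reaches the target or lowers $V$ by at least one, with conditional probability at least $c^{k_0}$. By (i), $V$ never increases from one block boundary to the next. At most $k$ groups of this kind are needed, which proves (ii).

\end{document}
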